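# Border Complexity and Exact Monte Carlo With No Tail on the Running Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The running time of a perfect simulation algorithm can often be given an exponential tail. This article determines when the tail can be removed altogether, in a nonuniform real number model whose steps are algebraic operations, comparisons, and draws of continuous variates such as uniforms, exponentials and normals. The target is a Gibbs distribution on $\{0,1\}^n$ whose $n$ activities are the input and range over an open set. Exact sampling, and unbiased estimation of $1/Z$, of $\ln Z$, or of the marginals, can each be done in a polynomially bounded number of steps if and only if the normalizing constant $Z$ has polynomially bounded border complexity. Under the border form of Valiant's conjecture, this rules out such algorithms for matchings and for the hard-core and Ising models, however weak the interactions. The proof continues the mean of an arbitrary bounded time algorithm to complex inputs, and shows that its poles of low degree have small border complexity.

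**Keywords:** Monte Carlo; perfect simulation; unbiased estimation; normalizing constant; border complexity

## 1. MONTE CARLO WITH A DEADLINE

A perfect simulation algorithm returns an exact draw after a random number $T$ of steps. Huber [9] showed that interruptible algorithms and Coupling From the Past [18] can be run so that $T$ has an exponential tail when its mean is known. The lightest tail possible is none at all. Say that an algorithm has *deadline* $t$ if $\mathbf P(T>t)=0$. This article asks which distributions can be sampled exactly with a deadline of reasonable size.

The targets are Gibbs distributions. Fix a nonempty $\Omega\subseteq\{0,1\}^n$ and weights $w(x)>0$ for $x\in\Omega$. Given activities $\lambda\in(0,\infty)^n$, write $\lambda^x=\prod_i\lambda_i^{x_i}$ and set

$$\pi_\lambda(x)=\frac{w(x)\lambda^x}{Z(\lambda)},\qquad Z(\lambda)=\sum_{x\in\Omega}w(x)\lambda^x. \tag{1.1}$$

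Weighted matchings, spanning trees and the hard-core model have this form. So does the Ising model, with one bit for each spin and one for each edge recording whether its ends agree.

When $Z$ can be computed, successive conditioning gives a sampler with a deadline. Indeed, [9] makes unbounded running time part of the definition of perfect sampling, in order to set aside the methods that compute $Z$. This suggests that there is no third kind of algorithm, one that meets a deadline and yet avoids the normalizing constant. The same question arises in estimation. Importance sampling estimates $Z$ without bias in a fixed number of steps, whereas the usual unbiased estimators of $1/Z$ and of equilibrium expectations [7, 14] take a random number.

Both questions are answered here for algorithms that may evaluate polynomials and algebraic functions, branch on signs, and compute with uniform, exponential, normal and similar variates. The model is defined in Section 2. It is nonuniform, and it does not include $\exp$ or $\ln$ as operations. The answer is given by the *border complexity* $\underline L(Z)$, the least $s$ such that $Z$ is a limit of polynomials computable with $s$ arithmetic operations. Throughout, $t\ge1$, and $C$ denotes an absolute constant that may change from line to line.

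**Theorem 1.1.** *In the model of Section 2, consider four tasks with input $\lambda$:*

*(a) generate a variate with distribution exactly $\pi_\lambda$;*

*(b) estimate $1/Z(\lambda)$ without bias;*

*(c) estimate $\ln Z(\lambda)$ without bias;*

*(d) estimate each marginal $\pi_\lambda(x_i=1)$ without bias.*

*If any one of them can be done with deadline $t$ for all $\lambda$ in some nonempty open set, then*

$$\underline L(Z)\le (n+t)^C. \tag{1.2}$$

*Conversely, all four can be done for every $\lambda\in(0,\infty)^n$, drawing only uniforms, with deadline*

$$Cn^2(\underline L(Z)+n). \tag{1.3}$$

Behind (1.2) is a restriction on what any algorithm with a deadline can divide by.

**Theorem 1.2.** *Suppose an algorithm in the model of Section 2 has deadline $t$ on a nonempty open subset of $\mathbb R^n$, and that its mean output there is a rational function. Then every irreducible factor $H$ of the reduced denominator satisfies $\underline L(H)\le(n+t+\deg H)^C$.*

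The border form of Valiant's conjecture [20], discussed in [4, Section 4], states that the border complexity of the $N\times N$ permanent is not polynomially bounded.

**Corollary 1.3.** *Assume this conjecture. Consider weighted matchings of $K_{N,N}$, the hard-core model on its line graph, or the Ising model with edge and vertex weights on that line graph. For each $N$ choose any nonempty open set of activities. Then in the model of Section 2, none of the tasks (a)–(d) can be done on these sets with a deadline polynomial in $N$.*

Earlier work allows the algorithm either to fail or to run long. The exact generators of Jerrum, Valiant and Vazirani [11] may stop without output. Dyer and Greenhill [6] and Göbel, Liu, Manurangsi and Pappik [8] turn rapid mixing into exact sampling in polynomial expected time, at the price of a rare exponential branch. Limits on exact simulation and unbiased estimation, such as those of Nacu and Peres [15] and Jacob and Thiery [10], concern algorithms that see their parameter only through samples. Here the algorithm knows $\lambda$ exactly. For deterministic real number machines, Broadrick, Agarwal, Van den Broeck and Bläser [3] showed that efficient evaluation of a polynomial such as $Z$ yields small arithmetic circuits.

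The closest result is Bürgisser's theorem [4], which extends work of Kaltofen [12]: a low degree factor of an easily computed polynomial has small border complexity. This quickly gives Theorem 1.2 for algorithms that only do rational arithmetic and flip coins. Their mean is locally a finite sum of easy rational functions, and each pole must occur in one of the terms. Once an algorithm computes with continuous variates, its mean is a sum of high dimensional integrals. These are typically transcendental, and their singularities need not be zeros of anything the algorithm computes. Most of the work below goes into locating those singularities.

Several of the tools are borrowed. Newton iteration on a perturbed equation comes from [4], and the perturbation used is of a kind standard in real algebraic geometry [2]. The continuation of integrals depending on a parameter is classical [16, 17]. Lairez, Mezzarobba and Safey El Din [13] compute semialgebraic volumes as limits of integrals over smooth hypersurfaces. Analytic continuation was linked to running time tails in [15].

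Section 2 gives the model, and Section 3 proves (1.3). Sections 4 and 5 contain the algebraic and analytic halves of the lower bound. Section 6 combines them, and adds an unconditional result for densities. Section 7 applies the bound to interruptible algorithms that have no deadline.

## 2. ALGORITHMS AND BORDER COMPLEXITY

A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities, and a function is semialgebraic if its graph is. Standard facts about such sets can be found in [2].

**Definition.** An *algorithm* is a rooted tree, possibly infinite, that acts on a list of real values. Initially the list holds the input. Each internal node appends one value, which is one of the following:

1. $p(a,b)$, where $p$ is a real polynomial and $a,b$ are earlier values;
2. $\phi(a)$, where $\phi:\mathbb R\to\mathbb R$ is semialgebraic and $a$ is an earlier value;
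3. an independent draw from a density $\phi(u)e^{-\psi(u)}$ on $\mathbb R$, where $\phi,\psi\ge0$ are semialgebraic.

The functions and the positions of their arguments are fixed by the node. The run then moves to one of three children, according to the sign of the new value. A leaf outputs either a fixed state or specified values from the list. The running time $T$ is the depth of the leaf reached.

Thus constants, division, roots and finite table lookups each take $O(1)$ steps. So do uniform, exponential, normal and Cauchy variates. A Metropolis test with acceptance probability $\min\{1,e^{-a}\}$ is a comparison of $a$ with an exponential. Discrete bookkeeping is free, since the tree remembers every sign. An unbiased estimator is required to have an integrable output, but not a bounded one.

**Example 1.** Rejection sampling for the matchings of $K_{N,N}$, where $N\ge2$.

> **MATCH**
> *Input:* $\lambda$, *Output:* $X$
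> 1) **Repeat**
> 2) &emsp;**Put** each edge $e$ into $X$ independently with probability $\lambda_e/(1+\lambda_e)$
> 3) **Until** $X$ is a matching

There are fewer than $N^3$ pairs of adjacent edges. So when every $\lambda_e<N^{-2}$, a round fails with probability at most $1/N$. Hence **MATCH** has mean running time $O(N^2)$ and an exponential tail. Corollary 1.3 applies even to this range of activities.

**Definition.** For a complex polynomial $f$, let $L(f)$ be the least number of additions, subtractions and multiplications that compute $f$ from the variables and complex constants. The *border complexity* $\underline L(f)$ is the least $s$ such that $f$ is a coefficientwise limit of polynomials with $L\le s$.

Sums, products and substitutions are continuous, so they obey the same bounds for $\underline L$ as for $L$. A limit of polynomials with $\underline L\le s$ again has $\underline L\le s$. Two further facts are needed.

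*Truncation* (Strassen [19]). If $f$ has $k$ variables, its Taylor polynomial of degree $d\ge1$ at any point has border complexity at most $Cd^2(\underline L(f)+k)$.

*Approximation along a curve* (Alder; see [4, Definition 2.1 and Theorem 2.4]). If $\underline L(f)\le s$, then some computation with $s$ operations and constants in $\mathbb C(\epsilon)$ yields a polynomial $f_\epsilon$ whose coefficients have no pole at $\epsilon=0$, and for which $f_0=f$.

The constants themselves may have poles at $0$, so the second fact does not compute $f$. It is not known whether $L$ is polynomially bounded in terms of $\underline L$ and the degree.

## 3. SAMPLING FROM A BORDER COMPUTATION

A border computation gives only approximate conditional probabilities. The idea is to run it at a random complex $\epsilon$, so that Cauchy's formula cancels the error exactly.

Let $s=\underline L(Z)$ and take $Z_\epsilon$ as above. Choose $\epsilon_0\in(0,1)$ so that no constant of the computation has a pole in $0<|\epsilon|\le\epsilon_0$.

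For a string $b\in\{0,1\}^j$, let $Z^b$ be the part of the sum (1.1) over states that begin with $b$. Suppose $b$ has $h$ ones. Let $\lambda^{(a)}$ be $\lambda$ with $\lambda_i$ replaced by $ab_i\lambda_i$ for $i\le j$. Then $Z(\lambda^{(a)})$ has degree at most $h$ in $a$, and the coefficient of $a^h$ is $Z^b$. Therefore

$$Z^b=\frac1{h!}\sum_{a=0}^h(-1)^{h-a}\binom ha Z(\lambda^{(a)}). \tag{3.1}$$

Define $Z^b_\epsilon$ by the same formula with $Z_\epsilon$ in place of $Z$, and put $\kappa=2+\sum_i(\lambda_i+1/\lambda_i)$. There is an integer $K\ge1$ such that for all $\lambda$, all $|\epsilon|\le\epsilon_0$, and every $b$ that begins some state,

$$|Z^b_\epsilon-Z^b|\le\kappa^K|\epsilon|,\qquad \kappa^{-K}\le Z^b\le\kappa^K. \tag{3.2}$$

Write $p_b(\epsilon)=Z^{b1}_\epsilon/(Z^{b0}_\epsilon+Z^{b1}_\epsilon)$. Let $\gamma:[0,1]\to\mathbb C$ go once counterclockwise, at constant speed, around the square with corners $\pm1\pm\mathrm i$.

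> **CAUCHY**
> *Input:* $\lambda$, *Output:* $b$
> 1) **Let** $r\leftarrow\epsilon_0\kappa^{-4K}/100$, **let** $b\leftarrow$ the empty string
> 2) **Repeat** $n$ times
> 3) &emsp;**If** only one of $b0$ and $b1$ begins a state, **let** $b\leftarrow$ that string
> 4) &emsp;**Else**
> 5) &emsp;&emsp;**Choose** $U,U'\leftarrow\text{Unif}[0,1]$, **let** $W\leftarrow\gamma'(U)/(2\pi\mathrm i\,\gamma(U))$
> 6) &emsp;&emsp;**Let** $\hat p\leftarrow\operatorname{Re}\big[p_b(r)+W\big(p_b(r\gamma(U))-p_b(r)\big)\big]$
> 7) &emsp;&emsp;**If** $U'<\hat p$, **let** $b\leftarrow b1$, **else let** $b\leftarrow b0$

**Lemma 3.1.** *The output of **CAUCHY** has distribution $\pi_\lambda$, and the algorithm has deadline $Cn^2(s+n)$.*

*Proof.* Suppose both $b0$ and $b1$ begin states. Then $p_b(0)$ is the conditional probability that the next bit is 1, and by (3.2) it lies in $[\kappa^{-2K},1-\kappa^{-2K}]$.

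For $|\epsilon|\le2r$, each of $Z^{b0}_\epsilon$ and $Z^{b1}_\epsilon$ is within $\kappa^{-3K}/50$ of its value at $0$. So the denominator of $p_b$ has modulus at least $\kappa^{-K}/2$. Hence $p_b$ is holomorphic on this disc, and

$$|p_b(\epsilon)-p_b(0)|\le\frac{3\kappa^{-3K}/50}{\kappa^{-K}/2}<\frac{\kappa^{-2K}}8 .$$

Since $|W|\le4/\pi<2$, it follows that $|\hat p-p_b(0)|\le(5/8)\kappa^{-2K}$. In particular $\hat p\in[0,1]$. Cauchy's formula gives $\mathbf E[W]=1$ and $\mathbf E[Wp_b(r\gamma(U))]=p_b(0)$. So $\mathbf E[\hat p]=p_b(0)$, and each bit has the correct conditional distribution.

Store complex numbers as pairs of reals. The real and imaginary parts of a constant in $\mathbb C(\epsilon)$ are rational functions of $\operatorname{Re}\epsilon$ and $\operatorname{Im}\epsilon$, and take $O(1)$ steps to evaluate. By (3.1), each bit takes $O(n(s+n))$ steps. The test in line 3) is built into the tree. ∎

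The three estimators follow from the sampler. If $X\sim\pi_\lambda$, then $X_i$ solves (d). For a fixed $x^*\in\Omega$, task (b) is solved by

$$\frac{\mathbf 1(X=x^*)}{w(x^*)\lambda^{x^*}}. \tag{3.3}$$

For (c), draw a uniform $U$, put $\lambda_i'=1+U(\lambda_i-1)$, and draw $X\sim\pi_{\lambda'}$. The conditional mean of $\sum_i(\lambda_i-1)X_i/\lambda'_i$ is the derivative of $\ln Z(\lambda')$ with respect to $U$. Adding the constant $\ln Z(1,\dots,1)$ therefore gives mean $\ln Z(\lambda)$. This proves (1.3).

## 4. THE COST OF A HYPERSURFACE

The singularities of a mean will lie on hypersurfaces of enormous degree, so a local measure of complexity is needed. Fix an integer $d\ge1$.

**Definition.** The *cost* of a holomorphic germ is the border complexity of its Taylor polynomial of degree $d$. An irreducible algebraic hypersurface $X$ has *cost at most $s$* if, near each point outside a proper algebraic subset of $X$, it is the zero set of a germ with nonzero gradient and cost at most $s$. The excluded points are called *exceptional*. A general hypersurface has cost at most $s$ if each of its components does.

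The cost of a union is thus the maximum of the costs, however many pieces there are. In this section $s\ge\max\{2,d,k\}$. A linear change of coordinates in $\mathbb C^k$ adds $O(k^2)$ to a cost, and is used freely.

**Lemma 4.1.** *Let $E=(E_1,\dots,E_r)$ be germs of cost at most $s$ that vanish at $(\mu_0,v_0)\in\mathbb C^{k-r}\times\mathbb C^r$. Suppose $A=\partial_vE(\mu_0,v_0)$ is invertible. Then each coordinate of the local solution $v(\mu)$ of $E=0$ has cost at most $s^C$.*

*Proof.* Replacing $E$ by its Taylor polynomial does not change $v$ through order $d$. Starting from $v^{(0)}=v_0$, set

$$v^{(j+1)}=v^{(j)}-A^{-1}E(\mu,v^{(j)}).$$

The derivative in $v$ of $v-A^{-1}E$ vanishes at the base point. Hence $v^{(j)}-v=O(|\mu-\mu_0|^{j+1})$ by induction. The polynomial $v^{(d)}$ is obtained from $d$ evaluations of $E$ and $d$ multiplications by a constant matrix. Truncating it proves the claim. ∎

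**Lemma 4.2.** *Let $H$ be an irreducible polynomial in $k$ variables with degree at most $d$. If $\{H=0\}$ has cost at most $s$, then $\underline L(H)\le s^C$.*

*Proof.* Choose coordinates $(\mu,y)$ in which $H$ is a constant multiple of a polynomial monic in $y$. The points of the hypersurface that are exceptional or have $\partial_yH=0$ form a set of dimension at most $k-2$. Choose $\mu_0$ outside its projection. Near $\mu_0$,

$$H=c\prod_i(y-\eta_i(\mu)),$$

with at most $d$ holomorphic roots $\eta_i$. At each root the local equation has gradient parallel to that of $H$, so Lemma 4.1 bounds the cost of $\eta_i$. Replace each root by its Taylor polynomial, and truncate the product to degree $d$ in $(\mu-\mu_0,y)$. The result is $H$. ∎

**Lemma 4.3.** *Let $\Delta(\theta,\epsilon)$ be an irreducible polynomial on $\mathbb C^k\times\mathbb C$, with $\Delta_0=\Delta(\cdot,0)$ not identically zero. If $\{\Delta=0\}$ has cost at most $s$, then $\{\Delta_0=0\}$ has cost at most $s^C$.*

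*Proof.* Assume $\Delta_0$ is not constant, and choose coordinates $\theta=(\mu,y)$ in which it is monic in $y$ up to a constant. Let $X'$ consist of the points of $\{\Delta=0\}$ that are exceptional or have $\partial_y\Delta=0$. Since $\Delta$ is irreducible and involves $y$, this set has dimension at most $k-1$. So its projection to $(\mu,\epsilon)$ lies in the zero set of a polynomial $\epsilon^jR(\mu,\epsilon)$ with $R(\cdot,0)\not\equiv0$.

Take a zero $(\mu_0,y_0)$ of $\Delta_0$ such that $R(\mu_0,0)\ne0$ and $\{\Delta_0=0\}$ is locally a holomorphic graph $y=\eta(\mu)$. This excludes only a proper algebraic subset of each component. Choose a small closed disc about $y_0$ and a small closed ball $B$ about $\mu_0$. They can be chosen so that, for $\mu\in B$, $R(\mu,0)\neq0$ and the only zero of $\Delta_0(\mu,\cdot)$ in the disc is the interior point $\eta(\mu)$.

Let $\epsilon\ne0$ be small. By Rouché's theorem, $\Delta(\mu,\cdot,\epsilon)$ has the same positive number of zeros in the disc for all $\mu\in B$. These zeros avoid $X'$, so they are simple and form holomorphic functions on the ball. Let $\eta_\epsilon$ be one of them. By Lemma 4.1 with $\epsilon$ held fixed, it has cost at most $s^C$ at $\mu_0$.

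As $\epsilon\to0$, $\eta_\epsilon\to\eta$ uniformly, so the Taylor polynomials converge. Hence $\eta$ has cost at most $s^C$, and $y-\eta(\mu)$ is the required local equation. ∎

## 5. SINGULARITIES OF THE MEAN

**Definition.** Let $\Delta$ be a nonzero polynomial. A function on an open set $\Theta\subseteq\mathbb R^k$ *extends off* $\Delta$ if, at each point of $\Theta$ where $\Delta\neq0$, it is analytic and its germ can be continued along every path in $\mathbb C^k\setminus\{\Delta=0\}$.

The continuation may be multivalued. Derivatives extend off the same polynomial, and a finite sum extends off the product of the polynomials. The goal is to show that the mean of an algorithm with a deadline extends off a polynomial whose zero set has low cost.

### 5.1. Passing to a Limit

Comte, Lion and Rolin [5] proved that finite volumes in a semialgebraic family are polynomials in globally subanalytic functions of the parameter and their logarithms. Together with Puiseux's theorem, this gives the following. If $h(\epsilon,u)$ is semialgebraic and integrable in $u$ for each small $\epsilon>0$, then for some integer $K\ge1$ and all small $\epsilon>0$ there is a convergent expansion

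$$\int h(\epsilon,u)\,\mathrm du=\sum_{a=0}^{K}\ \sum_{b\ge-K^2}c_{ab}\,(\ln\epsilon)^a\,\epsilon^{b/K}. \tag{5.1}$$

Such expansions persist under continuation in other parameters.

**Lemma 5.1.** *Let $U_0,\dots,U_p$ be open balls in $\mathbb C^k$, each meeting the next, with $U_0$ centered at a real point. Let $f_j(\theta,\tau)$ be holomorphic on $U_j\times\{\operatorname{Re}\tau<\tau_0\}$, with consecutive functions agreeing on their overlap. Suppose that for each real $\theta\in U_0$, $f_0(\theta,\ln\epsilon)$ has an expansion of the form (5.1). Then for a single $K$ and every $j$,*

$$f_j(\theta,\tau)=\sum_{a=0}^K\ \sum_{b\ge-K^2}c^{(j)}_{ab}(\theta)\,\tau^ae^{b\tau/K}. \tag{5.2}$$

*The series converge locally uniformly. The coefficients are holomorphic and agree on consecutive overlaps.*

*Proof.* There are countably many choices of $K$, so one of them serves for a set $A$ of real $\theta$ with positive outer measure. A holomorphic function on $U_0$ that vanishes on $A$ vanishes identically, and so do its continuations.

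Let $S$ be the shift $\tau\mapsto\tau+2\pi\mathrm iK$. For $\theta\in A$, the expansion and the identity theorem in $\tau$ give $(S-1)^{K+1}f_0=0$. Hence this equation holds for every $f_j$ and every $\theta$. It follows that $f_j=\sum_{a\le K}\tau^ah_a$ for unique $S$-invariant holomorphic functions $h_a$. To see this, take

$$h_K=\frac{(S-1)^Kf_j}{K!\,(2\pi\mathrm iK)^K},$$

subtract $\tau^Kh_K$, and repeat with the next lower power.

Each $h_a$ is a holomorphic function of $e^{\tau/K}$ on a punctured disc, and its Laurent coefficients are holomorphic in $\theta$. They agree on overlaps by uniqueness. Those with $b<-K^2$ vanish on $A$, and hence everywhere. ∎

If (5.2) is bounded as $\tau\to-\infty$ along the reals, its terms with $b<0$ vanish. If it has a finite limit, that limit is $c^{(j)}_{00}(\theta)$.

### 5.2. Lebesgue Integrals

**Lemma 5.2.** *Let $h(\theta,u)$, for $\theta\in\mathbb R^k$ and $u\in\mathbb R^l$ with $l\ge1$, be computed in at most $t$ steps with no random draws. Suppose $h(\theta,\cdot)$ is integrable for all $\theta$ in an open set $\Theta$. After $h$ is set to zero on a suitable semialgebraic null set, the function*

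$$V(\theta)=\int h(\theta,u)\,\mathrm du,\qquad\theta\in\Theta,$$

*extends off a real polynomial $\Delta_0$ whose zero set has cost at most $(k+l+t+d)^C$.*

*Proof.* Call a cost *small* if it has a bound of this form. The plan is to write each piece of $V$ as a limit of integrals over smooth hypersurfaces. These integrals can be continued until the hypersurface becomes singular, and Lemma 4.1 locates the parameters where that happens.

*Step 1: Cutting the integral into pieces.* A semialgebraic $\phi:\mathbb R\to\mathbb R$ has a finite set of breakpoints with the following property. On each complementary interval, $\phi$ is analytic and satisfies a polynomial equation $p(a,\phi(a))=0$ with $\partial_2p(a,\phi(a))\ne0$.

A *history* consists of a leaf together with, for each step of type 2 on the way to it, the interval or breakpoint containing the argument. There are finitely many histories. Fix one, with computed values $z_1,\dots,z_r$, adding a dummy step if $r=0$. Write $x=(u,z)\in\mathbb R^m$, so that $m\ge2$, and let $Y$ be the coordinate that is output.

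The history gives an analytic formula for each $z_i$ in terms of earlier values. It also imposes *open conditions*, that a value lies in an open interval, and *equality conditions*, that a value equals a constant.

Each formula implies a polynomial equation $P_i(\theta,x)=0$. Here $P_i$ is $z_i-p(a,b)$, or $p(a,z_i)$, or $z_i$ minus a constant. The matrix $\partial_zP$ is triangular, with determinant $J=\prod_i\partial P_i/\partial z_i$. Let $F$ be $J$ times the product of all differences $a-c$, where an open condition confines the value $a$ to an interval with finite endpoint $c$. Put

$$M=\{(\theta,x)\in\mathbb R^{k+m}:P=0,\ F\ne0\}.$$

The points that satisfy the formulas and the open conditions form the graph of an analytic map over an open set of $(\theta,u)$. This graph is open in $M$, by the implicit function theorem. It is also closed in $M$, because $F\neq0$ keeps every constrained value away from the endpoints of its interval. It is semialgebraic, so it has finitely many components. On each component, each equality condition holds either identically or only over a null set of $(\theta,u)$.

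Keep the components on which all the equality conditions hold identically. Over all histories, their projections to $(\theta,u)$ are disjoint and cover all but a semialgebraic null set. Set $h=0$ on that set. It now suffices to treat one component $\Gamma$ and the integral

$$V_\Gamma(\theta)=\int_{\Gamma_\theta}h(\theta,u)\,\mathrm du,$$

where $\Gamma_\theta$ is the set of $u$ for which $(\theta,u)$ lies under $\Gamma$.

*Step 2: Thickening the graph.* Fix a closed real ball $B\subset\Theta$, and let

$$\mathcal K_\epsilon=\{(\theta,x):\theta\in B,\ F^2\ge\epsilon,\ |x|\le1/\epsilon\}.$$

Since $F/J$ is a polynomial, $1/|J|$ is bounded on $\mathcal K_{\epsilon/2}$ by a power of $1/\epsilon$. By Cramer's rule there is an integer $N_1\ge l$ such that, for all small $\epsilon>0$,

$$\|(\partial_zP)^{-1}\|\le\epsilon^{-N_1}\quad\text{and}\quad|\nabla_xF^2|\le\epsilon^{-N_1}\qquad\text{on }\mathcal K_{\epsilon/2}. \tag{5.3}$$

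The exponent $N_1$ depends on the dimensions and the degrees of $P$ and $F$, but not on $B$. Put $N=2N_1+2$. Let $D$ be an even integer that exceeds the degree of $F^2(1+\sum_iP_i^2)$ by at least 2, and define

$$Q=F^2\Big(1-\epsilon^{-2N}\sum_iP_i^2\Big)-\epsilon G,\qquad G=\alpha_0+\sum_{i=1}^m\alpha_ix_i+\sum_{i=1}^mx_i^D. \tag{5.4}$$

The real vector $\alpha$ will be chosen in Step 3, subject to $\alpha_0>2$ and $|\alpha_i|<1/m$ for $i\ge1$. These conditions give $G\ge1$ on $\mathbb R^m$.

For $\theta\in B$ and small $\epsilon>0$, a real point with $Q\ge0$ has $|P|<\epsilon^N$ and $F^2\ge\epsilon G$. The second inequality forces $|x|=O(\epsilon^{-1/2})$, so the point lies in $\mathcal K_\epsilon$. From such a point $x_0$, keep $\theta$ and $u$ fixed and follow

$$\dot z=-(\partial_zP)^{-1}P(\theta,x_0) \tag{5.5}$$

for unit time. By (5.3), $z$ moves by at most $\epsilon^{N_1+2}$ and $F^2$ changes by at most $\epsilon^2$, so the trajectory stays in $\mathcal K_{\epsilon/2}$. Along it, $P$ decreases linearly to $0$. Its endpoint therefore lies in $M$, and depends continuously on $(\theta,x_0)$.

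Let $R(\theta,\epsilon)$ be the set of $x_0$ with $Q\ge0$ whose endpoint lies in $\Gamma$. As $\Gamma$ is open and closed in $M$, these compact sets together form an open and closed part of the family $\{Q\ge0\}$. In particular they form a semialgebraic family. On them $J$ has the same constant sign as on $\Gamma$. With $\omega$ the volume of the unit ball in $\mathbb R^r$, set

$$v(\theta,\epsilon)=\frac1{\omega\,\epsilon^{Nr}}\int_{R(\theta,\epsilon)}Y\,|J|\,\mathrm dx. \tag{5.6}$$

The claim is that

$$\lim_{\epsilon\downarrow0}v(\theta,\epsilon)=V_\Gamma(\theta). \tag{5.7}$$

Change variables from $x$ to $(u,\xi)$, where $\xi=\epsilon^{-N}P$. The Jacobian is $\epsilon^{-Nr}J$. The map is injective on $R(\theta,\epsilon)$, since $u$ determines the endpoint in $\Gamma$, and $\xi$ then determines the reversed trajectory of (5.5). Its image lies in $\Gamma_\theta\times\{|\xi|<1\}$.

Every fixed point $(u,\xi)$ of this product is in the image once $\epsilon$ is small. Indeed, the reversed trajectory from the point of $\Gamma$ over $u$ shrinks to that point as $\epsilon\to0$, and the value of $Q$ at its end tends to $F^2(1-|\xi|^2)>0$.

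On the image, $Y$ differs from $h(\theta,u)$ by at most $\epsilon^{N_1+2}$, and $|u|\le1/\epsilon$. As $N_1\ge l$, replacing $Y$ by $h(\theta,u)$ changes (5.6) by $O(\epsilon^2)$. Dominated convergence now gives (5.7).

*Step 3: The singular parameters.* Let $\theta$, $x$ and $\epsilon\ne0$ be complex, and put

$$\mathcal W=\{(\theta,\epsilon,x):Q=0,\ \nabla_xQ=0\}.$$

Write $Q=\epsilon(Q_0-\alpha_0-\sum_i\alpha_ix_i)$, where $Q_0$ does not involve $\alpha$, and let

$$A=\Big(Q_0-\sum_ix_i\,\partial_{x_i}Q_0,\ \nabla_xQ_0\Big).$$

Then $(Q,\nabla_xQ)$ is an invertible matrix times $A-\alpha$. By the algebraic form of Sard's theorem, the critical values of $A$ lie in a proper algebraic subset of $\mathbb C^{m+1}$. Choose $\alpha$ outside that subset. Then the $m+1$ equations have independent differentials along $\mathcal W$, so $\mathcal W$ is empty or smooth of pure dimension $k$.

Each $\partial_{x_i}Q$ equals $-\epsilon Dx_i^{D-1}$ plus terms of lower degree in $x$. Hence the projection of $\mathcal W$ to $\{(\theta,\epsilon):\epsilon\neq0\}$ is proper. Its fibers are compact affine varieties, and so are finite. Its image is therefore a hypersurface or empty, and is invariant under conjugation. So the image is the zero set in $\{\epsilon\neq0\}$ of a real polynomial $\Delta(\theta,\epsilon)$ not divisible by $\epsilon$. Put $\Delta_0=\Delta(\cdot,0)$.

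The germs of $Q$ and $\partial_{x_i}Q$ have small cost wherever $\epsilon\ne0$. To see this, note that (5.4) builds $Q$ by $O(t+m)$ arithmetic operations from functions of at most three variables. These are the $P_i$, the factors of $F$, the powers $x_i^D$, and $\epsilon^{-2N}$. Whatever its degree, each can be replaced by its Taylor polynomial of degree $d+1$, which has $O(d^3)$ terms. Taking a partial derivative multiplies the number of operations by a constant, and truncation finishes the job.

Let $X$ be a component of $\{\Delta=0\}$. Outside a proper algebraic subset, each point of $X$ is smooth and has a preimage at which $\mathcal W$ maps locally isomorphically onto $X$. There, some $k$ of the $k+1$ coordinates $(\theta,\epsilon)$ are local coordinates on $X$, and hence on $\mathcal W$. So the Jacobian of $(Q,\nabla_xQ)$ in the other $m+1$ variables is invertible. By Lemma 4.1, $X$ is locally the graph of a function of small cost. Lemma 4.3, applied to each irreducible factor of $\Delta$, now shows that $\{\Delta_0=0\}$ has small cost.

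*Step 4: Continuation.* Over $\mathcal S=\{\epsilon\Delta\ne0\}$, the hypersurface $\{Q=0\}\subset\mathbb C^m$ is smooth. The top degree part of $Q$ is $-\epsilon\sum_ix_i^D$, so the projective closure is also smooth, and is transverse to the hyperplane at infinity. By Ehresmann's theorem these hypersurfaces form a locally trivial fibration over $\mathcal S$. A compact $(m-1)$-cycle in one fiber can thus be carried along any path in $\mathcal S$. The integral over that cycle of a form with polynomial coefficients is then holomorphic in the parameters (see [17]).

Take any point of $\Theta$ where $\Delta_0\ne0$, and let $B$ be a small ball centered there. For $\theta\in B$ and small $\epsilon>0$, $R(\theta,\epsilon)$ is a compact domain whose smooth boundary lies in $\{Q=0\}$ and varies smoothly with the parameters. The integrand in (5.6) is the polynomial $\pm YJ$. By Stokes' theorem, $v$ is $\epsilon^{-Nr}$ times an integral of the kind just described. So $v$ continues along every path in $\mathcal S$.

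Given a path from the center of $B$ that avoids $\{\Delta_0=0\}$, cover it by a chain of small balls $U_j$ whose closures also avoid that set. For $\tau_0$ sufficiently negative, $(\theta,e^\tau)\in\mathcal S$ whenever $\theta\in U_j$ and $\operatorname{Re}\tau<\tau_0$. These product sets are convex, so $v(\theta,e^\tau)$ continues to a holomorphic function $f_j$ on each in turn.

By (5.1), Lemma 5.1 applies. By (5.7), $V_\Gamma=c^{(0)}_{00}$ at the real points of $U_0$. The coefficients $c_{00}^{(j)}$ continue $V_\Gamma$ along the path. ∎

### 5.3. Random Variates

The exponential factors in the densities are handled by one further integration.

**Lemma 5.3.** *Suppose an algorithm has deadline $t$ and integrable output $Y$ for all $\lambda$ in an open set $\Lambda\subseteq\mathbb R^n$. Then $\mathbf E[Y]$ agrees almost everywhere on $\Lambda$ with a function that extends off a polynomial $\Sigma$, where $\{\Sigma=0\}$ has cost at most $(n+t+d)^C$.*

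*Proof.* Again call such a cost small. It suffices to treat the contribution of one leaf of depth at most $t$. Let $u_1,\dots,u_l$ be the draws on the way to it, with densities $\phi_ie^{-\psi_i}$. Add an unused uniform if $l=0$.

Define $h(\lambda,\sigma,u)=Y\prod_i\phi_i(u_i)$ if the draws $u$ lead to this leaf and $\sum_i\psi_i(u_i)<\sigma$. Otherwise let $h=0$. This function is computed in $O(t)$ steps, and $\int|h|\,\mathrm du\le e^\sigma\mathbf E|Y|$. Since $e^{-q}=\int_q^\infty e^{-\sigma}\mathrm d\sigma$, the leaf contributes

$$I(\lambda)=\int_0^\infty e^{-\sigma}V(\lambda,\sigma)\,\mathrm d\sigma,\qquad V(\lambda,\sigma)=\int h\,\mathrm du. \tag{5.8}$$

Apply Lemma 5.2 with $\theta=(\lambda,\sigma)$. The change it makes to $h$ affects $I$ only on a null set of $\lambda$, and $V$ then extends off some $\Delta_0(\lambda,\sigma)$.

Let $\Pi$ be the squarefree part of $\sigma\Delta_0$. Let $\Sigma(\lambda)$ be the product of the leading coefficient and the discriminant of $\Pi$ as a polynomial in $\sigma$. Where $\Sigma\ne0$, the roots $\sigma_i(\lambda)$ of $\Pi$ are distinct and locally holomorphic.

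*The cost of $\{\Sigma=0\}$.* Let $X_0$ be a component. If $X_0\times\mathbb C$ is a component of $\{\Pi=0\}$, then Lemma 4.3 with $\epsilon=\sigma$ shows that $X_0$ has small cost.

Otherwise, as $\lambda$ approaches a general point of $X_0$, either a root tends to infinity or two roots merge. So $X_0\times\{0\}$ lies in one of the finitely many irreducible hypersurfaces that are Zariski closures of the graphs

$$\epsilon=1/\sigma_i(\lambda)\quad(\sigma_i\not\equiv0),\qquad\text{or}\qquad\epsilon=\sigma_i(\lambda)-\sigma_j(\lambda)\quad(i\ne j).$$

None of these is $\{\epsilon=0\}$, and near a general point each is a graph of the displayed kind. For $\lambda$ outside a proper algebraic set, every root $\sigma_i$ has small cost by Lemma 4.1. Hence the local equations $\epsilon\sigma_i-1$ and $\epsilon-\sigma_i+\sigma_j$ have small cost. By Lemma 4.3, so does $X_0$.

*Continuation of $I$.* Take a path that starts at $\lambda_0\in\Lambda$ and avoids $\{\Sigma=0\}$, and cover it by a chain of small balls. Choose $\delta\in(0,1/3)$ so that on these balls the roots are more than $3\delta$ apart and have modulus less than $1/(3\delta)$. Since $\Pi$ is real, the roots that are real at $\lambda_0$ stay real for nearby real $\lambda$.

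Cut $(0,\infty)$ at the nonnegative real roots, at the points a distance $\delta$ from them, and at $1/\delta$. This gives three kinds of interval, and the integral over each is continued separately.

The first kind is a compact interval containing no root. As $\lambda$ moves, an isotopy of the plane that follows the roots and the two endpoints drags the interval to a contour avoiding the roots. Continue $V$ along with it. Locally in $\lambda$, the contour can be held fixed apart from short segments at its ends, so the integral is holomorphic.

The second kind lies between $\sigma_i$ and $\sigma_i\pm\delta$. Apply Lemma 5.1 to the continuations of $V(\lambda,\sigma_i(\lambda)\pm e^\tau)$ for $\operatorname{Re}\tau<\ln(2\delta)$. Its hypothesis holds by (5.1). For real $\lambda$ near $\lambda_0$, $V$ is bounded near $\sigma_i$. So the coefficients with $b<0$ vanish there, and hence on every ball. The integrand therefore has at most a power of a logarithm at the endpoint, locally uniformly in $\lambda$, and its integral is holomorphic.

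The third kind is $(1/\delta,\infty)$. Apply Lemma 5.1 to $V(\lambda,e^{-\tau})$. By (5.2), each continuation grows at most polynomially as $\sigma\to+\infty$, locally uniformly in $\lambda$. The factor $e^{-\sigma}$ makes the integral holomorphic. ∎

## 6. LOWER BOUNDS

**Lemma 6.1.** *Suppose a rational function agrees almost everywhere on a nonempty open set with a function that extends off $\Sigma$. Then every irreducible factor $H$ of its reduced denominator divides $\Sigma$.*

*Proof.* Write the rational function as $A/B$ in lowest terms, and let $g$ be a germ of the other function at a real point where $B\Sigma\neq0$. The identity $Bg=A$ persists under continuation. If $H$ does not divide $\Sigma$, there is a complex point where $H=0$ and $A\Sigma\ne0$. The set $\{\Sigma\ne0\}$ is connected, so $g$ continues to that point. There $Bg=0\ne A$, a contradiction. ∎

*Proof of Theorem 1.2.* Take $d=\deg H$. By Lemmas 5.3 and 6.1, $\{H=0\}$ is a component of a hypersurface of cost at most $(n+t+d)^C$. Now apply Lemma 4.2. ∎

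*Proof of Theorem 1.1.* Only (1.2) remains. Since $Z$ has degree at most one in each variable, it is a constant times a product of at most $n$ irreducible polynomials in disjoint sets of variables. Each has degree at most $n$. It suffices to bound $\underline L(H)$ for each such factor $H$. Let $\lambda_i$ be a variable that occurs in $H$.

Task (a) gives task (b) in $O(n)$ further steps, by (3.3). For (b), apply Theorem 1.2 to $1/Z$.

For (d), the $i$th marginal is $\lambda_i\partial_iH/H$. Either $H$ is a multiple of $\lambda_i$, and there is nothing to prove, or this fraction is reduced and Theorem 1.2 applies.

For (c), Lemma 5.3 with $d=n$ and the continuity of $\ln Z$ show that $\ln Z$ extends off $\Sigma$. So does its derivative $\partial_iH/H$. Lemmas 6.1 and 4.2 complete the proof. ∎

*Proof of Corollary 1.3.* Let $Z_M$ be the normalizing constant for matchings of $K_{N,N}$. The permanent is the limit of $\delta^NZ_M(\lambda/\delta)$ as $\delta\to0$, so its border complexity is at most $\underline L(Z_M)+O(N^2)$. The hard-core model on the line graph has the same normalizing constant.

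For the Ising model on a graph with edge set $E$, give each agreeing edge the weight $\delta$, and each vertex $v$ with spin 1 the weight $\mu_v\delta^{\deg v}$. A spin configuration $x$ then has weight $\mu^x\delta^{|E|+2e(x)}$, where $e(x)$ counts the edges whose ends both have spin 1. Dividing by $\delta^{|E|}$ and letting $\delta\to0$ gives the hard-core normalizing constant.

In all three cases, a polynomial deadline and (1.2) would give the permanent polynomial border complexity. ∎

**Remark.** The tail is present at almost every input. Suppose a sampler is exact on an open set $\Lambda$, and $t$ is too small for (1.2) to hold. The equality $\mathbf P(T>t)=0$ says that finitely many semialgebraic sets of draws have empty interior. So the set of $\lambda$ where it holds is semialgebraic. This set has no interior point in $\Lambda$, and hence meets $\Lambda$ only within a proper algebraic set.

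### 6.1. Densities

For some continuous targets, Lemma 5.3 rules out every finite deadline, with no complexity assumption.

**Corollary 6.2.** *For $\lambda$ in an open interval, consider the density $e^{-\psi(\lambda,x)}/Z(\lambda)$ on a fixed open subset of $\mathbb R^j$, where $\psi$ is a polynomial. Suppose $Z$ extends to an entire function with infinitely many zeros. Then no algorithm in the model of Section 2 samples these densities exactly with a finite deadline.*

*Proof.* Suppose one does, with output $X$. Shrink the interval so that it is bounded. Take a closed box $A$ of positive volume in the support, and a constant $c\ge\psi$ on $A$. Draw a standard exponential $E$, and output 1 if $X\in A$ and $E>c-\psi(\lambda,X)$, and 0 otherwise. The mean is $e^{-c}\operatorname{vol}(A)/Z(\lambda)$. By Lemma 5.3, $1/Z$ continues to all but finitely many points of $\mathbb C$. This is impossible when $Z$ has infinitely many zeros. ∎

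**Example 2.** Take a normal variate with mean $\lambda$ and variance 1, conditioned to be positive. Here $Z$ is a multiple of the normal distribution function $\Phi$, which is entire of finite order. If it had finitely many zeros, Hadamard's theorem would give $\Phi=pe^q$ with $p$ and $q$ polynomials. The limit $\Phi(+\infty)=1$ would then force $|\Phi|$ to be constant on the real line. So this family has no deadline in the model, although rejection from normals samples it with a geometric running time.

## 7. INTERRUPTIBILITY

A sampler is interruptible if its output has distribution $\pi_\lambda$ even when conditioned on $T$. The running time of such a sampler reveals nothing about the output. For privacy it is also desirable that the running time reveal nothing about the input [1]. The next result shows that having both properties is as hard as meeting a deadline, and it constrains the fastest runs as well as the slowest.

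**Corollary 7.1.** *Consider an interruptible sampler for $\pi_\lambda$ in the model of Section 2, with no deadline assumed. Suppose the distribution of $T$ is the same for all $\lambda$ in a nonempty open set. Then $\underline L(Z)\le(n+t)^C$ for every $t\ge1$ with $\mathbf P(T\le t)>0$.*

*Proof.* Let $c=\mathbf P(T\le t)$. Run the sampler for at most $t$ steps. If it has finished, output (3.3) divided by $c$, and otherwise output 0. By interruptibility the mean is $1/Z(\lambda)$, so Theorem 1.1 applies. ∎

Thus, under the conjecture of Corollary 1.3, no interruptible sampler for weighted matchings in this model has both a polynomial mean running time and a running time distribution that is constant over an open set of activities.

The results have three limits. The lower bounds need the activities to vary over an open set, and say nothing about a single fixed choice. They show that the tail is positive, without bounding its size. They also allow exponential and normal variates but not the evaluation of $\exp$ or $\ln$ at computed values, and the proof does not extend to algorithms with those operations.

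## REFERENCES

[1] J. Awan and V. Rao, Privacy-aware rejection sampling, J Mach Learn Res 24 (2023), paper 74.

[2] S. Basu, R. Pollack, and M.-F. Roy, Algorithms in real algebraic geometry, 2nd edition, Springer, Berlin, 2006.

[3] O. Broadrick, S. Agarwal, G. Van den Broeck, and M. Bläser, The limits of tractable marginalization, Proc 42nd Int Conf Machine Learning, 2025; arXiv:2506.12020.

[4] P. Bürgisser, The complexity of factors of multivariate polynomials, Found Comput Math 4 (2004), 369–396; corrected version, arXiv:1812.06828.

[5] G. Comte, J.-M. Lion, and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, Illinois J Math 44 (2000), 884–888.

[6] M. Dyer and C. Greenhill, "Random walks on combinatorial objects," Surveys in combinatorics, London Math Soc Lecture Note Ser 267, Cambridge University Press, Cambridge, 1999.

[7] P. W. Glynn and C.-H. Rhee, Exact estimation for Markov chain equilibrium expectations, J Appl Probab 51A (2014), 377–389.

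[8] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, Perfect sampling from rapidly mixing Markov chains, arXiv:2410.00882, 2024.

[9] M. Huber, Perfect simulation with exponential tails on the running time, Random Structures Algorithms 33 (2008), 29–43.

[10] P. E. Jacob and A. H. Thiery, On nonnegative unbiased estimators, Ann Statist 43 (2015), 769–784.

[11] M. Jerrum, L. Valiant, and V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoret Comput Sci 43 (1986), 169–188.

[12] E. Kaltofen, "Factorization of polynomials given by straight-line programs," Randomness and computation, Adv Comput Res 5, JAI Press, Greenwich, 1989, pp. 375–412.

[13] P. Lairez, M. Mezzarobba, and M. Safey El Din, Computing the volume of compact semi-algebraic sets, Proc Int Symp Symbolic and Algebraic Computation, 2019; arXiv:1904.11705.

[14] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann, and D. Simpson, On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods, Statist Sci 30 (2015), 443–467.

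[15] Ş. Nacu and Y. Peres, Fast simulation of new coins from old, Ann Appl Probab 15 (2005), 93–115.

[16] N. Nilsson, Some growth and ramification properties of certain integrals on algebraic manifolds, Ark Mat 5 (1965), 463–476.

[17] F. Pham, Singularities of integrals: Homology, hyperfunctions and microlocal analysis, Springer, London, 2011.

[18] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures Algorithms 9 (1996), 223–252.

[19] V. Strassen, Vermeidung von Divisionen, J Reine Angew Math 264 (1973), 184–202.

[20] L. G. Valiant, Completeness classes in algebra, Proc 11th Symp Theory of Computing, 1979, pp. 249–261.
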